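\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cone}{\mathcal{C}_\epsilon}
\newcommand{\mtx}[1]{\mathbf{#1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\HS}{HS}
\DeclareMathOperator{\rank}{rank}

\title{Learning parabolic Green's functions\\ from a power of the solution operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in operator learning is how many experiments are needed to identify the solution operator of an unknown partial differential equation (PDE). For parabolic equations with bounded measurable coefficients in spatial dimension $n\geq 1$, a theorem of Boull\'e, Kim, Shi, and Townsend states that $\mathcal{O}(\epsilon^{-\frac{n+2}{2}}\log(1/\epsilon))$ input-output pairs determine the Green's function $G$, with high probability, to a relative $L^1$ error of $\mathcal{O}(\Gamma_\epsilon^{-1/2}\epsilon)$, where $\Gamma_\epsilon\leq 1$ is a quality factor. We give a short proof of this theorem. The $(n+2)$th power of the solution operator has kernel $(t-s)^{n+1}G/(n+1)!$, and an energy estimate shows that this power has an accurate global low-rank approximation. We learn that approximation and divide by the known factor. No hierarchical partition, local low-rank theory, or probabilistic estimate is needed. The conclusion is also stronger: $\mathcal{O}(\epsilon^{-\frac{n+2}{2}})$ pairs give a relative error of $\mathcal{O}(\epsilon)$, deterministically and on every bounded domain.
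\end{abstract}

\section{Introduction}

Operator learning seeks to reconstruct the solution operator of a PDE from examples of forcing terms and responses. Each example costs an experiment or a simulation, so one would like to know how many are required. For linear equations, this amounts to asking how many solves determine the Green's function to a given accuracy.

\citet{BKST} established such a learning rate for parabolic equations. Their proof develops a theory of low-rank approximation on well-separated subdomains of space-time, and then learns the Green's function one block at a time. The purpose of this paper is to obtain their rate from a single low-rank approximation on the whole domain.

\subsection{Parabolic Partial Differential Equations}

Let $\Omega\subset\R^n$, $n\geq 1$, be a bounded domain, let $0<T<\infty$, and set $\U=\Omega\times[0,T]$. We study the problem
\begin{equation}\label{eq_pde}
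\mathcal{P}u:=u_t-\nabla\cdot(A(x,t)\nabla u)=f\ \text{ in }\U,\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(\cdot,0)=0.
\end{equation}
The unknown matrix $A$ is measurable and symmetric, with eigenvalues in a fixed interval $[\lambda,\Lambda]\subset(0,\infty)$. The solution operator $\F:f\mapsto u$ and the Green's function $G$ are related by
\begin{equation}\label{eq_green}
(\F f)(x,t)=\int_\U G(x,t,y,s)f(y,s)\dd y\dd s.
\end{equation}
The task is to approximate $G$ in $L^1(\U\times\U)$, knowing $\Omega$ and $T$ but not $A$.

\subsection{Challenges and Contributions}

The main obstacle is that $G$ need not be square-integrable, so Hilbert--Schmidt (HS) approximation does not apply to $\F$ directly. We get around this in three steps.

\paragraph{A global energy estimate.}
There is an explicit projection $P$ of rank $\mathcal{O}(\epsilon^{-\frac{n+2}{2}})$, independent of $A$, such that $(I-P)\F(I-P)$ has operator norm $\mathcal{O}(\epsilon)$. The rest of $\F$ is observed by solving the equation and its adjoint on the range of $P$.

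\paragraph{Powers of the solution operator.}
Raising to the power $n+2$ turns this operator norm estimate into an HS estimate. No information is lost, because taking a power of $\F$ only multiplies its kernel by a known power of $t-s$.

\paragraph{Division on a cone.}
We undo this multiplication on a truncated cone, outside of which $G$ has mass $\mathcal{O}(\epsilon)$. The Cauchy--Schwarz inequality then converts the HS error into an $L^1$ error.

\medskip
These steps replace the local Poincar\'e and Caccioppoli inequalities, the iteration over nested cylinders, the hierarchical partition, the randomized singular value decomposition (SVD), and the blockwise use of Moser's estimate in \citet{BKST}. From parabolic theory we use only well-posedness and Aronson's Gaussian upper bound, both of which the original proof also uses.

\subsection{Main Theoretical Results}\label{sec_main}

We work in the data model of \citet[Assumption~1 and Sec.~4]{BKST}.

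\begin{assumption}\label{ass_data}
An algorithm may select any forcing term $f\in L^2(\U)$, possibly depending on earlier observations, and observe the solution $\F f$ of \eqref{eq_pde} or the solution $\F^*f$ of the adjoint problem. Each observation counts as one input-output pair.
\end{assumption}

The main theorem of \citet[Thm.~10]{BKST} assumes that $\Omega$ satisfies a uniform interior cone condition and that $\epsilon$ is small. It asserts that some randomized algorithm, using $\mathcal{O}(\epsilon^{-\frac{n+2}{2}}\log(1/\epsilon))$ pairs, returns $\tilde G$ with
\begin{equation}\label{eq_original}
\|G-\tilde G\|_{L^1(\U\times\U)}=\mathcal{O}(\Gamma_\epsilon^{-1/2}\epsilon)\,\|G\|_{L^1(\U\times\U)}
\end{equation}
with probability at least $1-\mathcal{O}(\epsilon^{\log^{n+1}(1/\epsilon)})$. Here $\Gamma_\epsilon$ is a minimum of finitely many quality factors, each lying in $(0,1]$.

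Theorem~\ref{thm_main} below achieves a relative error of $\mathcal{O}(\epsilon)$ with $\mathcal{O}(\epsilon^{-\frac{n+2}{2}})$ pairs, and its algorithm never fails. Since $\Gamma_\epsilon\leq 1$, it implies that theorem in full. For readers interested in forcing terms drawn from a prescribed Gaussian process, Section~\ref{sec_gp} gives a variant with such data. That section plays no role in the proof of Theorem~\ref{thm_main}.

\subsection{Related Works}

The closest work is \citet{BKST}, which extends the elliptic results of \citet{BH} and \citet{BT}. We know of no other proof of its main theorem, and we keep two of its ideas. One is to use the equation to control oscillation in time by the spatial gradient (their Lemma~4). The other is to discard small time lags using the Gaussian bound (their Section~4.2).

The last step of that paper appears to contain a sign slip. Substituting $\tilde\epsilon=\epsilon\log^{(n+3)/2}(1/\epsilon)$ into the count $\epsilon^{-\frac{n+2}{2}}\log^{n+3}(1/\epsilon)$ gives the logarithmic exponent $(n+3)(1+\frac{n+2}{4})$, whereas $(n+3)(1-\frac{n+2}{4})$ is printed. Theorem~\ref{thm_main} confirms that the result holds as stated.

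For elliptic equations, polylogarithmic learning rates were obtained by \citet{SO} using sparse Cholesky factorization and by \citet{BHT} using peeling. The latter authors remark that their techniques can be adapted to time-dependent equations; these techniques add a further layer to the hierarchical construction. \citet{GO} obtain a polylogarithmic rate without the adjoint for HS kernels that are asymptotically smooth, a hypothesis not available here. Probing an operator with Laplacian eigenfunctions appears in \citet{BHOT}.

Our other ingredients are classical. The approximation $\F-(I-P)\F(I-P)$ is the modified projection method of \citet{Kulkarni}, and the gain from projecting on both sides is in the spirit of the Aubin--Nitsche argument. Taking powers to improve the decay of singular values is standard in spectral theory and in subspace iteration \citep{HMT}. Lemma~\ref{lem_power} is the usual formula for powers of a resolvent, applied to the evolution semigroup of \citet{Howland}. Our contribution is to recover $G$ by combining this formula with a global approximation and a truncation to a cone.

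\subsection{Organization of the Paper}

Section~\ref{sec_background} states the standard facts that we use. Section~\ref{sec_low_rank} constructs a low-rank approximation of $\F^{n+2}$ from data, and Section~\ref{sec_rate} turns it into an approximation of $G$. Section~\ref{sec_summary} contains closing remarks.

\section{Background on Parabolic Equations and Singular Values}\label{sec_background}

\subsection{Definitions and Notation}

We fix the exponents
\[
d=\frac{n+2}{2},\qquad m=n+2=2d.
\]
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\U)$. For operators, $\|\cdot\|$ is the operator norm. The gradient acts in $x$ only. The letters $C$ and $c$ denote positive constants that depend only on $n,\Omega,T,\lambda,\Lambda$ and may change from line to line.

Let $\{\phi_j\}$ be an orthonormal basis of $L^2(\Omega)$ consisting of Dirichlet eigenfunctions of $-\Delta$, with eigenvalues $0<\mu_1\leq\mu_2\leq\cdots$. Comparison with a cube containing $\Omega$, by the min-max principle, gives $\mu_j\geq cj^{2/n}$.

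\subsection{Weak Solutions and the Gaussian Bound}

For every $f\in L^2(\U)$ there is a unique $u\in L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ such that $u(\cdot,0)=0$ and, for almost every $t$,
\begin{equation}\label{eq_weak}
\langle u_t,v\rangle_{H^{-1},H_0^1}+\int_\Omega A\nabla u\cdot\nabla v\dd x=\int_\Omega fv\dd x,\qquad v\in H_0^1(\Omega);
\end{equation}
see \citet[Sec.~7.1]{Evans}. Taking $v=u(\cdot,t)$ and integrating in time yields
\begin{equation}\label{eq_energy}
\lambda\|\nabla u\|^2\leq\langle f,u\rangle.
\end{equation}
Together with $\|u\|\leq\mu_1^{-1/2}\|\nabla u\|$, this gives $\|\F\|\leq C$. The Hilbert space adjoint $\F^*$ is the solution operator of $-u_t-\nabla\cdot(A\nabla u)=f$ with zero boundary values and $u(\cdot,T)=0$.

On any domain, the Green's function in \eqref{eq_green} exists, vanishes for $t\leq s$, and satisfies
\begin{equation}\label{eq_gauss}
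0\leq G(x,t,y,s)\leq \frac{C}{(t-s)^{n/2}}\exp\left(-\frac{\kappa|x-y|^2}{t-s}\right),\qquad t>s,
\end{equation}
with $\kappa=\kappa(n,\lambda,\Lambda)>0$. This bound is due to \citet{Aronson}; see \citet[Cor.~4.1]{CDK} for this form. By \eqref{eq_gauss} and Schur's test, the integral in \eqref{eq_green} converges absolutely almost everywhere for each $f\in L^2(\U)$.

\subsection{Singular Values and Hilbert--Schmidt Operators}

For a bounded operator $B$ on $L^2(\U)$, let $\sigma_j(B)=\inf\{\|B-R\|:\rank R<j\}$ for $j\geq1$. The operator is HS exactly when $\|B\|_{\HS}^2=\sum_j\sigma_j(B)^2$ is finite. In that case $B$ has a kernel whose $L^2(\U\times\U)$-norm equals $\|B\|_{\HS}$.

If $\rank R\leq j$, then $B^m-(B-R)^m=\sum_{i=0}^{m-1}B^iR(B-R)^{m-1-i}$ has rank at most $mj$. Hence
\begin{equation}\label{eq_fan}
\sigma_{mj+1}(B^m)\leq\sigma_{j+1}(B)^m\quad(j\geq0),\qquad\text{and so}\qquad \|B^m\|_{\HS}^2\leq m\sum_{j=1}^\infty\sigma_j(B)^{2m}.
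\end{equation}

\section{Low-Rank Approximation of a Power of the Solution Operator}\label{sec_low_rank}

In this section we approximate $\F$ in the operator norm, and then $\F^m$ in the HS norm.

\subsection{Energy Estimate}

Let $0<\epsilon\leq1$. Let $\Pi$ be the orthogonal projection, in the variable $x$, onto the span of those $\phi_j$ with $\mu_j\leq1/\epsilon$. Divide $[0,T]$ into $\lceil T/\epsilon\rceil$ equal intervals, and let $M$ be the operator that averages in $t$ over each interval. These two projections commute, so
\[
P=M\Pi\qquad\text{and}\qquad Q=I-P
\]
are orthogonal projections on $L^2(\U)$. Since $\mu_j\geq cj^{2/n}$, the rank $N$ of $P$ satisfies
\begin{equation}\label{eq_rank}
N\leq C\epsilon^{-n/2}\lceil T/\epsilon\rceil\leq C\epsilon^{-d}.
\end{equation}

\begin{lemma}\label{lem_energy}
For $0<\epsilon\leq 1$, we have $\|Q\F Q\|\leq C\epsilon$.
\end{lemma}

\begin{proof}
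Let $f=Qf$ with $\|f\|\leq1$, and set $u=\F f$ and $a=\|Qu\|$. We must show that $a\leq C\epsilon$. By \eqref{eq_energy},
\[
\lambda\|\nabla u\|^2\leq\langle f,u\rangle=\langle f,Qu\rangle\leq a.
\]
Expanding in the eigenfunctions $\phi_j$ shows that $\|(I-\Pi)u\|\leq\epsilon^{1/2}\|\nabla u\|$, and that $\|\nabla v\|\leq\epsilon^{-1/2}\|v\|$ whenever $v=\Pi v$. The finitely many coefficients of $\Pi u$ belong to $H^1(0,T)$, so we may take $v=\partial_t\Pi u$ in \eqref{eq_weak}. Integrating in time gives $\|v\|^2\leq\|v\|+\Lambda\|\nabla u\|\|\nabla v\|$, and therefore
\[
\|\partial_t\Pi u\|\leq 1+\Lambda\epsilon^{-1/2}\|\nabla u\|.
\]
The time intervals have length at most $\epsilon$, so the one-dimensional Poincar\'e inequality gives $\|(I-M)\Pi u\|\leq\epsilon\|\partial_t\Pi u\|$. Since $Q=(I-\Pi)+(I-M)\Pi$, we obtain
\[
a\leq\epsilon+(1+\Lambda)\epsilon^{1/2}\|\nabla u\|\leq\epsilon+(1+\Lambda)\sqrt{\epsilon a/\lambda}\leq\epsilon+\frac{(1+\Lambda)^2}{2\lambda}\,\epsilon+\frac a2.
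\]
Thus $a\leq(2+(1+\Lambda)^2/\lambda)\,\epsilon$.
\end{proof}

\subsection{Approximation in the Hilbert--Schmidt Norm}

Lemma~\ref{lem_energy} holds at every scale, so it also controls the singular values of $\F$. This leads to the following approximation.

\begin{proposition}\label{prop_hs}
For $0<\epsilon\leq 1$, the operator $R=\F^m-(Q\F Q)^m$ has finite rank, its kernel can be computed from $2mN$ input-output pairs, and
\[
\|\F^m-R\|_{\HS}\leq C\epsilon^{3d/2}.
\]
\end{proposition}

\begin{proof}
Let $e_1,\dots,e_N$ be an orthonormal basis of the range of $P$. By using each output as the next input, we obtain from $2mN$ pairs the functions
\begin{equation}\label{eq_data}
\F^ke_i,\qquad(\F^*)^ke_i,\qquad 1\leq k\leq m,\quad 1\leq i\leq N.
\end{equation}
They determine the operators $\F^kP=\sum_i\langle e_i,\cdot\rangle\F^ke_i$ and $P\F^k=\sum_i\langle(\F^*)^ke_i,\cdot\rangle e_i$ for $0\leq k\leq m$. Now substitute $Q=I-P$ in $R$ and expand. The term without $P$ cancels. Since $P^2=P$, every other term has the form
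\[
\pm(\F^{k_0}P)\cdots(\F^{k_{r-1}}P)(P\F^{k_r}),\qquad r\geq1,\quad k_0+\dots+k_r=m,
\]
which is a product of known finite-rank operators. This proves the first two claims.

Next, the operator $\F-Q\F Q=P\F+Q\F P$ has rank at most $2N$. Applying \eqref{eq_rank} and Lemma~\ref{lem_energy} at an arbitrary scale $\eta\in(0,1]$, we find a constant $C_1$ such that $\sigma_j(\F)\leq C\eta$ whenever $j>C_1\eta^{-d}$. We take $\eta=(2C_1/j)^{1/d}$ if $j\geq2C_1$, and use $\|\F\|\leq C$ otherwise, to get
\begin{equation}\label{eq_sv}
\sigma_j(\F)\leq Cj^{-1/d},\qquad j\geq1.
\end{equation}
As $\sigma_j(Q\F Q)$ is bounded by both $\|Q\F Q\|$ and $\sigma_j(\F)$, it is at most $C\min(\epsilon,j^{-1/d})$. Finally, \eqref{eq_fan} and $2m=4d$ give
\[
\|(Q\F Q)^m\|_{\HS}^2\leq C\sum_{j=1}^\infty\min(\epsilon^{4d},j^{-4})\leq C\int_0^\infty\min(\epsilon^{4d},r^{-4})\dd r\leq C\epsilon^{3d}.\qedhere
\]
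\end{proof}

\section{Learning Rate for Parabolic Green's Functions}\label{sec_rate}

We can now state the main result, which is proved in Sections~\ref{sec_kernel}--\ref{sec_recover}.

\begin{theorem}\label{thm_main}
Let $\Omega\subset\R^n$, $n\geq1$, be a bounded domain, let $G$ be the Green's function of \eqref{eq_pde}, and let $0<\epsilon\leq1$. Under Assumption~\ref{ass_data}, there is a deterministic algorithm that uses at most $C\epsilon^{-\frac{n+2}{2}}$ input-output pairs and returns a function $\tilde G$ satisfying
\[
\|G-\tilde G\|_{L^1(\U\times\U)}\leq C\epsilon\,\|G\|_{L^1(\U\times\U)}.
\]
The constant $C$ depends only on $n,\Omega,T,\lambda$, and $\Lambda$.
\end{theorem}

To describe the algorithm, we introduce a truncated cone and a weight supported on it:
\[
\cone=\left\{(x,t,y,s)\in\U\times\U:\ t-s\geq\epsilon,\ |x-y|\leq\frac{t-s}{\sqrt\epsilon}\right\},\qquad
w=\frac{(n+1)!}{(t-s)^{n+1}}\,\mathbf{1}_{\cone}.
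\]
The algorithm collects the data \eqref{eq_data}, forms the kernel $H_R$ of the operator $R$ in Proposition~\ref{prop_hs}, and returns
\[
\tilde G=w\,H_R.
\]

\subsection{Kernels of Powers of the Solution Operator}\label{sec_kernel}

The following identity explains the choice of $w$.

\begin{lemma}\label{lem_power}
For every integer $k\geq0$, the operator $\F^{k+1}$ has kernel $(t-s)^k\,G(x,t,y,s)/k!$.
\end{lemma}

\begin{proof}
Let $X$ denote multiplication by $t$. If $u=\F f$, then $tu$ is a weak solution of \eqref{eq_pde} with forcing term $tf+u$. By uniqueness, $X\F-\F X=\F^2$. It follows that, for $k\geq1$,
\[
X\F^k-\F^kX=\sum_{i=0}^{k-1}\F^i(X\F-\F X)\F^{k-1-i}=k\,\F^{k+1}.
\]
If $\F^k$ has kernel $H$, then the left-hand side has kernel $(t-s)H$. The claim follows by induction from \eqref{eq_green}.
\end{proof}

\subsection{Estimates Inside and Outside the Cone}

The cone is wide enough to carry almost all the mass of $G$, and narrow enough to keep the $L^2$-norm of $w$ under control.

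\begin{lemma}\label{lem_cone}
We have $\|G\|_{L^1((\U\times\U)\setminus\cone)}\leq C\epsilon$ and $\|w\|_{L^2(\U\times\U)}\leq C\epsilon^{1-3d/2}$.
\end{lemma}

\begin{proof}
Write $\tau=t-s$ and $z=x-y$. Only $\tau>0$ contributes to either norm. Outside $\cone$, either $\tau<\epsilon$ or $|z|^2/\tau>\tau/\epsilon$. In both cases $|z|^2/\tau\geq\tau/\epsilon-1$, so \eqref{eq_gauss} gives
\[
G\leq Ce^{-\kappa\tau/(2\epsilon)}\,\tau^{-n/2}e^{-\kappa|z|^2/(2\tau)}\qquad\text{outside }\cone.
\]
The integral of the right-hand side over $z\in\R^n$ is $Ce^{-\kappa\tau/(2\epsilon)}$. Integrating this over $\tau>0$ and $(y,s)\in\U$ proves the first bound.

For fixed $(y,s)$ and $\tau\geq\epsilon$, the section of $\cone$ lies in a ball of radius $\tau/\sqrt\epsilon$. Hence
\[
\|w\|_{L^2(\U\times\U)}^2\leq C\int_\epsilon^\infty\tau^{-2n-2}\left(\frac{\tau}{\sqrt\epsilon}\right)^n\dd\tau\leq C\epsilon^{-1-3n/2}=C\epsilon^{2-3d}.\qedhere
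\]
\end{proof}

\subsection{Recovering the Green's Function}\label{sec_recover}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
By \eqref{eq_rank}, the algorithm uses $2mN\leq C\epsilon^{-d}$ pairs. Let $H$ be the kernel of $\F^m$. Lemma~\ref{lem_power} with $k=n+1$ shows that $wH=G\,\mathbf{1}_{\cone}$, so
\[
G-wH_R=G\,(1-\mathbf{1}_{\cone})+w\,(H-H_R).
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem_cone},
\begin{equation}\label{eq_transfer}
\|G-wH_R\|_{L^1(\U\times\U)}\leq C\epsilon+C\epsilon^{1-3d/2}\,\|\F^m-R\|_{\HS}.
\end{equation}
Proposition~\ref{prop_hs} bounds the right-hand side by $C\epsilon$.

To make this a relative error, it remains to show that $\|G\|_{L^1(\U\times\U)}\geq c$. Fix a nonzero $f\in C_c^\infty(\Omega\times(0,T))$ with $|f|\leq1$, and let $u=\F f$. Testing \eqref{eq_weak} with $f$ gives
\[
\|f\|^2=\int_\U(-uf_t+A\nabla u\cdot\nabla f)\dd x\dd t\leq C\|\nabla u\|,
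\]
so $\|\nabla u\|\geq c$. By \eqref{eq_energy}, we conclude that $\|G\|_{L^1(\U\times\U)}\geq\langle f,\F f\rangle\geq\lambda\|\nabla u\|^2\geq c$.
\end{proof}

\subsection{A Variant with Gaussian Process Forcing Terms}\label{sec_gp}

The derivation of \eqref{eq_transfer} is valid for any finite-rank operator $R$. In particular, one can start from random forcing terms and apply the randomized SVD once, to $\F^m$.

Let $K$ be a continuous covariance kernel on $\overline\U\times\overline\U$, with eigenvalues $\nu_1\geq\nu_2\geq\cdots$ and trace $\Tr(K)$. Take $\epsilon$ small enough that $k=\lceil\epsilon^{-d}\rceil\geq4$, and let $v_1,\dots,v_k$ be the leading right singular functions of $\F^m$. Assume that the matrix $\mtx{C}=(\langle v_i,Kv_j\rangle)_{i,j\leq k}$ is invertible. The quality factor of \citet{BT} is then
\[
\gamma_k=\frac{k}{\nu_1\Tr(\mtx{C}^{-1})}\in(0,1].
\]
Here it refers to the single operator $\F^m$, whereas $\Gamma_\epsilon$ in \eqref{eq_original} refers to blocks of $\F$.

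\begin{proposition}\label{prop_gp}
Draw $\omega_1,\dots,\omega_{2k}$ independently from the centered Gaussian process with covariance $K$. Let $P_Y$ be the orthogonal projection onto the span of the functions $\F^m\omega_i$, and set $R=P_Y\F^m$. Then the kernel $H_R$ can be computed from at most $4mk$ input-output pairs and, with probability at least $1-2e^{-k}$,
\[
\|G-wH_R\|_{L^1(\U\times\U)}\leq C\left(\frac{\Tr(K)}{\nu_1\gamma_k}\right)^{1/2}\epsilon\,\|G\|_{L^1(\U\times\U)}.
\]
\end{proposition}

\begin{proof}
We obtain $R$ by applying $\F^m$ to each $\omega_i$, and $(\F^*)^m$ to an orthonormal basis of the range of $P_Y$. This gives the count. The error analysis adapts that of \citet{HMT} and \citet{BT}.

Let $\mtx{W}:\R^{2k}\to L^2(\U)$ and $\mtx{V}:\R^k\to L^2(\U)$ have columns $\omega_i$ and $v_i$, respectively. Then $\mtx{V}^*\mtx{W}=\mtx{C}^{1/2}\mtx{Z}$ for a $k\times2k$ standard Gaussian matrix $\mtx{Z}$. Almost surely, $\mtx{D}=\mtx{Z}^\dagger\mtx{C}^{-1/2}$ is a right inverse of $\mtx{V}^*\mtx{W}$. Set $B=\F^m(I-\mtx{V}\mtx{V}^*)$. Since $(I-P_Y)\F^m\mtx{W}=0$ and $\mtx{V}^*(I-\mtx{W}\mtx{D}\mtx{V}^*)=0$, we have
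\[
\F^m-R=(I-P_Y)\,B\,(I-\mtx{W}\mtx{D}\mtx{V}^*).
\]
By \eqref{eq_fan} and \eqref{eq_sv}, $\sigma_j(\F^m)\leq Cj^{-2}$. Thus $\|B\|_{\HS}\leq Ck^{-3/2}$ and $\|B\|\leq Ck^{-2}$, which yields
\begin{equation}\label{eq_rsvd}
\|\F^m-R\|_{\HS}\leq Ck^{-3/2}+Ck^{-2}\|\mtx{W}\|_{\HS}\|\mtx{D}\|.
\end{equation}

For $p\geq4$ and $\theta\geq1$, the pseudoinverse of a $k\times(k+p)$ standard Gaussian matrix has norm at most $e\theta\sqrt{k+p}/(p+1)$, except with probability at most $\theta^{-p}$ \citep[Prop.~10.4]{HMT}. Taking $p=k$ and $\theta=e$ shows that, except with probability at most $e^{-k}$,
\[
\|\mtx{D}\|^2\leq\frac{2e^4}{k}\Tr(\mtx{C}^{-1})=\frac{2e^4}{\nu_1\gamma_k}.
\]
Moreover, the Karhunen--Lo\`eve expansion and the inequality $(1-r)^{-1}\leq e^{2r}$ on $[0,1/2]$ give
\[
\mathbb{E}\exp\left(\frac{\|\mtx{W}\|_{\HS}^2}{4\Tr(K)}\right)=\prod_{j}\left(1-\frac{\nu_j}{2\Tr(K)}\right)^{-k}\leq e^k.
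\]
By Markov's inequality, $\|\mtx{W}\|_{\HS}^2\leq8k\Tr(K)$ except with probability at most $e^{-k}$. We insert both bounds into \eqref{eq_rsvd}, and use $k^{-3/2}\leq\epsilon^{3d/2}$ and $\Tr(K)\geq\nu_1\gamma_k$. The result then follows from \eqref{eq_transfer} and $\|G\|_{L^1(\U\times\U)}\geq c$.
\end{proof}

\section{Summary and Discussion}\label{sec_summary}

We derived the learning rate of \citet{BKST} from an energy estimate, a commutator identity, and the Gaussian upper bound. The argument removes the logarithmic factor, the quality factor, the probability of failure, and the cone condition on $\Omega$.

The algorithm collects its data in $n+2$ rounds, compared with two for the randomized SVD, and it still requires the adjoint. Our proof bypasses the separable approximation theorem of \citet[Thm.~9]{BKST} and does not reprove it; that result is of independent interest for hierarchical solvers. We also make no claim that the exponent $(n+2)/2$ is optimal, since the elliptic results suggest that exploiting locality can reduce the number of pairs much further. It would be interesting to know whether a polylogarithmic rate for parabolic equations has a comparably short proof.

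\end{document}
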